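\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{{\mathbb{R}}}
\def\EE{{\mathbb{E}}}
\def\vol{{\rm vol}}

\title{\Large An Extension of the Ellipsoid Method to Arbitrary Convex Bodies and the Optimality of the Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that every convex body in $\RR^d$ can replace the ellipsoid in the ellipsoid method if projective copies are allowed, and we determine the rate of the resulting method. The ellipsoid is asymptotically the best body and the simplex the worst. We then prove that every method which encloses the feasible region in centrally symmetric bodies needs $\Omega(d^2)$ cuts per digit of accuracy, whatever its shapes and update rules. For large $d$, no such method is three times faster than the ellipsoid method.
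\end{abstract}

\section{Introduction}

The ellipsoid method \cite{Kha,Sho,YuNe} cuts an ellipsoid in $\RR^d$ and covers the remaining half with a new one, whose volume is smaller by a factor of about $e^{-1/(2d)}$. Kitahara and Tsuchiya \cite{KiTs} read Chubanov's linear programming algorithm \cite{Chu} as a method of the same kind which works with boxes. They extended it to second-order cone programming by using obliquely truncated cones, whose volume falls by a factor of $0.96^d$ per cut. Their algorithm differs from the ellipsoid method both in its bodies and in its cuts, and this suggests two questions. Which convex bodies can take the place of the ellipsoid? Can a better body remove the factor $d^2$ from the complexity of the ellipsoid method? In this paper, we answer the first question, and we answer the second negatively for three large classes of methods.

Let $d\ge2$. A {\em localization method} generates convex bodies $B_0,B_1,\ldots$ in $\RR^d$. At a step with current body $B$, it chooses a point $z$. An oracle returns a {\em cut}, i.e., a nonconstant affine function $g$ with $g(z)=0$ which is nonnegative on the feasible region. The method then chooses the next body $B'$ subject to
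\begin{equation}\label{loc}
B'\supseteq B\cap\{x\mid g(x)\ge0\}.
\end{equation}
We call $\ln(\vol B/\vol B')$ the {\em gain} of the step. When the total gain reaches $d\ln\varepsilon^{-1}$, the method has shown that the feasible region has volume at most $\varepsilon^d\vol B_0$. Our complexity measure is the number of cuts needed to reach this conclusion. The feasible region may be empty, in which case every cut is valid. The gain of the ellipsoid method is
\[
\gamma_d=-\ln\left[\frac d{d+1}\left(\frac{d^2}{d^2-1}\right)^{(d-1)/2}\right]=\frac1{2d}+O(d^{-3}),
\]
so it uses about $2d^2\ln\varepsilon^{-1}$ cuts.

Let $B$ be a convex body with centroid $0$. We denote by $\EE$ the average over $B$. For a linear function $g\ne0$, let
\[
h(g)=\max_{x\in B}g(x),\qquad \sigma(g)=(\EE\, g^2)^{1/2},\qquad r(B)=\min_{g\neq0}\frac{h(g)}{\sigma(g)}.
\]
Thus $r(B)$ is the distance from the centroid to the boundary when the covariance matrix of $B$ is the identity. A {\em perspective update} for the cut $g$ is a body $B'=\Pi(B)$ satisfying (\ref{loc}), where
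\begin{equation}\label{persp}
\Pi(x)=\frac{x+g(x)v}{1-tg(x)},\qquad 1-tg>0\ \hbox{on }B,\quad 1+g(v)>0,
\end{equation}
with $v\in\RR^d$ and $t\in\RR$. These $\Pi$ are the projective maps on $B$ which fix the cutting hyperplane pointwise and do not exchange its sides. Let $\gamma(B)$ be the infimum over $g$ of the supremum of the gains of perspective updates.

\begin{theorem}\label{T1}
Let $B\subset\RR^d$ be any convex body, and let $\eta=r(B)/\sqrt{(d+1)(d+2)}$. Then $\gamma(B)\ge\eta-\ln(1+\eta)$ and, for $d\ge15$,
\[
\gamma(B)=(1+O(\eta))\,\frac{\eta^2}2
\]
with an absolute implied constant. Furthermore,
\[
\frac1{d(d+1)}\le\eta^2\le\frac1{d+1}.
\]
Simplices attain the lower bound, and ellipsoids alone attain the upper bound.
\end{theorem}

Hence the projective copies of any convex body give a method with $O(d^3\ln\varepsilon^{-1})$ cuts, and no body improves on the gain $\gamma_d$ by more than a factor $1+O(d^{-1/2})$ in this way. If the cone over $B$ is homogeneous, all the copies are affine. This yields a family of methods which contains the ellipsoid method and the simplex-based method of Yamnitsky and Levin \cite{YaLe} as its two extremes. Positive semidefinite matrices, for instance, give a gain of order $d^{-3/2}$.

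Theorem \ref{T1} allows every body but restricts the update. The next theorem, our main lower bound, allows every update. The shape may change at each step, the query points are arbitrary, and no limit is put on computation.

\begin{theorem}\label{T2}
Consider any localization method whose bodies are centrally symmetric, and let $q$ be an integer with $8\le q<d$. There is an oracle against which, for every $N$, the total gain of the first $N$ steps is at most
\[
\left(\frac{2\ln2}{d-q}+\frac3{q^2}\right)N+d\ln d.
\]
\end{theorem}

With $q=\lceil d^{2/3}\rceil$, such a method needs at least $(1/(2\ln2)-o(1))\,d^2\ln(1/(d\varepsilon))$ cuts as $d\to\infty$. Thus, at high accuracy, the ellipsoid method is optimal up to a factor $4\ln2+o(1)$, where $4\ln 2<2.78$. The comparison class includes all methods based on parallelotopes, zonotopes, symmetric polytopes or balls of arbitrary norms.

The last theorem has a sharp constant and covers bodies which are not centrally symmetric. We say that $B$ is {\em $k$-round} if, in suitable affine coordinates, it is invariant under all orthogonal transformations of the first $k$ coordinates. An obliquely truncated second-order cone is $(d-1)$-round, and the intersection of an ellipsoid with $m$ half spaces is $(d-m)$-round.

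\begin{theorem}\label{T3}
Let $2\le k\le d$, and consider any localization method whose bodies are $k$-round. There is an oracle against which, for every $N$, the total gain of the first $N$ steps is at most $\gamma_kN+d\ln d$.
\end{theorem}

In particular, keeping $o(d)$ old or aggregated cuts along with the ellipsoid does not improve even the leading constant in $2d^2\ln\varepsilon^{-1}$.

We compare these results with earlier work. The classical update is known to give the smallest {\em ellipsoid} containing a half ellipsoid, and the analogous problem has been solved for deep and parallel cuts \cite{BGT,Tod}. Those statements concern one step and one shape. They do not exclude that another shape does better, or that a method gives up volume at one step in order to gain more later. The information-theoretic lower bound \cite{NeYu} is only of order $d\ln\varepsilon^{-1}$. It is attained by the center of gravity method \cite{Lev} and, for small $\varepsilon$, by Vaidya's method and its successors \cite{JLSW,Vai}, which work with nonsymmetric polytopes of changing shape. So a bound of order $d^2$ requires some hypothesis on the method. We know of no earlier bound of this order which allows arbitrary symmetric shapes. Chubanov's algorithm has been extended to all symmetric cones \cite{LKMT,PeSo}, and related rescaling algorithms are studied in \cite{DVZ}. These algorithms run an inner procedure to manufacture a strong cut, whereas we update the body after each single cut through the query point.

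Now we illustrate the proofs. For Theorem \ref{T1}, we regard $B$ as the base of a cone and tilt the base in the direction of the cut. As in \cite{KiTs}, this produces an obliquely truncated cone. The tilt costs volume at the second order, and a rank-one correction wins volume at the first order. For a simplex, the resulting formula is that of \cite{YaLe}.

For Theorem \ref{T2}, the oracle keeps a basis with large determinant inside the body, and it cuts along a hyperplane containing all but at most two basis vectors. When the method moves its center by $b$, those vectors become shorter. But symmetry forces the new body to contain both $x+b$ and $x-b$ for every old point $x$ on the hyperplane. The oracle accumulates these displacements in one vector and uses it to restore the determinant.

The paper is organized as follows. In Section 2, we collect facts on truncated cones. In Section 3, we prove Theorem \ref{T1} and treat homogeneous cones. In Section 4, we construct and analyze the oracle for symmetric bodies. In Section 5, we prove Theorems \ref{T2} and \ref{T3}. Section 6 contains remarks, and Section 7 states what remains open.

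\section{Preliminary Observations}

In this section and the next, $B$ has centroid $0$ and $n=d+1$. We fix a linear function $g\neq0$ and write
\[
h=h(g),\qquad s=\sqrt{n(n+1)}\,\sigma(g).
\]
The cone over $B$ is ${\cal K}=\{(\xi;\xi x)\mid \xi\ge0,\ x\in B\}\subset\RR^n$. If $1-tg>0$ on $B$, we define the obliquely truncated cone
\[
{\cal C}(t)=\{(\xi;y)\in{\cal K}\mid \xi-tg(y)\le1\}.
\]
The volume element in the coordinates $(\xi,x)$ is $\xi^d\,d\xi\,dx$. Integrating in $\xi$, we obtain
\begin{equation}\label{G}
G(t):=\ln\frac{\vol\,{\cal C}(t)}{\vol\,{\cal C}(0)}=\ln\EE(1-tg)^{-n}
=\ln\frac{\int_{\cal K}e^{-\xi+tg(y)}\,d\xi\,dy}{\int_{\cal K}e^{-\xi}\,d\xi\,dy}.
\end{equation}
This is the known relation between volume and the characteristic function of a cone \cite{Gul}. For a second-order cone it reduces to the volume formula in \cite[Proposition 2.2]{KiTs}. Let
\[
\omega(u)=u-\ln(1+u),\qquad \omega_*(u)=-u-\ln(1-u).
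\]

\begin{proposition}\label{sc}
For $0\le t<1/h$, we have $G'(t)\ge s^2t/(1+st)$ and $G(t)\ge\omega(st)$. If in addition $st<1$, then $G(t)\le\omega_*(st)$.
\end{proposition}

\begin{proof}
The middle expression in (\ref{G}) and $\EE g=0$ give $G(0)=G'(0)=0$ and $G''(0)=s^2$. By the last expression, $G''$ and $G'''$ are the second and third central moments of a real random variable with a log-concave density. Bubeck and Eldan \cite{BuEl} proved that a centered log-concave variable has third moment at most twice the cube of its standard deviation. Hence $|G'''|\le2(G'')^{3/2}$, i.e., $(G'')^{-1/2}$ is $1$-Lipschitz. It follows that $G''(t)\ge s^2/(1+st)^2$, and that $G''(t)\le s^2/(1-st)^2$ if $st<1$. Integration completes the proof.
\end{proof}

\begin{proposition}\label{rad}
We have $h<s$ and $(d+2)/d\le r(B)^2\le d+2$. The last inequality is an equality if and only if $B$ is an ellipsoid.
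\end{proposition}

\begin{proof}
All the quantities are invariant under linear changes of coordinates, so we assume that the covariance matrix of $B$ is the identity. By \cite[Theorem 4.1]{KLS}, $B$ contains the centered ball of radius $\sqrt{(d+2)/d}$ and lies in the centered ball of radius $\sqrt{d(d+2)}$. This gives $h<s$ and the lower bound.

The centered ball of radius $r=r(B)$ lies in $B$, and the average of $\|x\|^2$ over it is $r^2d/(d+2)$. All other points of $B$ have norm greater than $r$. Therefore $d=\EE\|x\|^2\ge r^2d/(d+2)$, with equality exactly when $B$ is that ball.
\end{proof}

\section{Basic Lemma and its Consequences}

Choose $p\in B$ with $g(p)=h$. For $0\le t<1/h$, define
\[
\Pi_t(x)=p+\frac{x-p}{1-tg(x)},\qquad R(t)=(1-th)\,e^{G(t)}.
\]
The map $\Pi_t$ is (\ref{persp}) with $v=-tp$.

\begin{lemma}\label{basic} (Basic Lemma)
\begin{enumerate}
\item $\Pi_t(B)$ is a perspective update, and its volume is $R(t)\vol B$.
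\item Every perspective update has volume at least $\inf_{0\le t<1/h}R(t)\,\vol B$.
\item $\ln R$ is convex on $[0,1/h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a map (\ref{persp}) and put $\lambda=1+g(v)$. It is induced by the linear map $(\xi;y)\mapsto(\xi-tg(y);y+g(y)v)$, whose determinant is $\lambda$. So its Jacobian is $\lambda(1-tg)^{-n}$, and
\begin{equation}\label{volf}
\vol\,\Pi(B)=\lambda\, e^{G(t)}\,\vol B.
\end{equation}
For $\Pi_t$ we have $\lambda=1-th$. With $t'=t/(1-th)\ge0$, its inverse is
\[
\Pi_t^{-1}(y)=\frac{y+t'g(y)p}{1+t'g(y)}.
\]
If $y\in B$ and $g(y)\ge0$, this is a convex combination of $y$ and $p$. Hence $y\in\Pi_t(B)$, which proves the first statement.

For a general update, $g(\Pi(x))=\lambda g(x)/(1-tg(x))$ is increasing in $g(x)$. Since $p\in\Pi(B)$, we must have $\lambda h/(1-th)\ge h$, i.e., $\lambda\ge1-th$. If $t\ge0$, then (\ref{volf}) is at least $R(t)\vol B$. If $t<0$, then $\lambda>1$, and $G(t)\ge0$ by Jensen's inequality, so (\ref{volf}) exceeds $R(0)\vol B$. This proves the second statement.

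Finally, we use polar coordinates about $p$. For a unit vector $u$, let $[p,y_u]$ be the intersection of $B$ with the ray from $p$ in the direction $u$. The map $\Pi_t$ sends this segment onto $[p,\Pi_t(y_u)]$. Therefore
\[
R(t)\,\vol B=\frac1d\int\|y_u-p\|^d\,(1-tg(y_u))^{-d}\,du.
\]
This is an integral of log-convex functions of $t$, and so it is log-convex.
\end{proof}

For the unit ball and $\|g\|=1$, the body $\Pi_{1/d}(B)$ is the ellipsoid of revolution through $p$ and the equator whose opposite end is $-\frac{d-1}{d+1}p$. This is the classical update.

\begin{proof}[Proof of Theorem \ref{T1}]
The range of $\eta$ and the case of ellipsoids follow from Proposition \ref{rad}. Simplices are covered by Corollary \ref{hom} below. Observe that $\eta$ is the minimum of $h/s$ over $g$.

For any $g$, choose $t$ so that $st=\eta/(1+\eta)$. Then $t<1/s<1/h$, and Proposition \ref{sc} gives
\[
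\ln R(t)\le-\eta st+\omega_*(st)=-\omega(\eta).
\]
Hence $\gamma(B)\ge\omega(\eta)$.

Now let $d\ge15$, so that $\eta\le1/4$, and take $g$ with $h/s=\eta$. Consider the convex function $f(u)=\ln R(u/s)=\ln(1-\eta u)+G(u/s)$. By Proposition \ref{sc},
\[
f'(2\eta)\ge\frac{2\eta}{1+2\eta}-\frac\eta{1-2\eta^2}\ge0,
\]
so $f$ attains its minimum on $[0,2\eta]$. Put $\eta'=\eta/(1-2\eta^2)$. On that interval,
\[
f(u)\ge-\eta'u+\omega(u)\ge-\omega_*(\eta').
\]
By Lemma \ref{basic}, we have $\omega(\eta)\le\gamma(B)\le\omega_*(\eta')$. Both ends are $(1+O(\eta))\eta^2/2$.
\end{proof}

Since $\eta\ge1/n$ for every body, we can repeat the step at the centroid of $\Pi_t(B)$, and so on, with a gain of at least $\omega(1/n)\ge1/(2n(n+1))$ each time. In general the centroids must be recomputed. For homogeneous cones, an automorphism carries them along.

\begin{corollary}\label{hom}
If ${\cal K}$ is homogeneous, then $\Pi_t(B)$ is an affine image of $B$. Suppose further that ${\cal K}$ is a product of irreducible symmetric cones of dimensions $n_i$ and ranks $r_i$, and let $c=\min_in_i/r_i$. Then
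\[
\eta^2=\frac c{n(n-c)}.
\]
\end{corollary}

\begin{proof}
The linear map which induces $\Pi_t$ sends the oblique base ${\cal K}\cap\{\xi-tg(y)=1\}$ onto $\{1\}\times\Pi_t(B)$. The automorphism group of a homogeneous cone acts transitively on the interior of the dual cone as well \cite{Vin}. So some automorphism maps $\{1\}\times B$ onto the oblique base. This proves the first statement.

For a symmetric cone, we may therefore use the Jordan algebra notation \cite{FaKo} and take $B=\{x\succeq0\mid{\rm tr}\,x=1\}$. A cut has the form $g(x)={\rm tr}(y\circ x)$. Let $\lambda_j$ be the eigenvalues of $y$. We give $\lambda_j$ the weight $c_j=n_i/r_i$ if it belongs to the $i$th block, so that $\sum_jc_j=n$. The characteristic function of the $i$th block is a multiple of $\det^{-n_i/r_i}$, and hence $G(t)=-\sum_jc_j\ln(1-t\lambda_j)$. Thus the cut passes through the centroid if and only if $\sum_jc_j\lambda_j=0$, and then $s^2=\sum_jc_j\lambda_j^2$ and $h=\max_j\lambda_j$.

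Normalize $h=1$. The numbers $m_j=c_j(1-\lambda_j)$ are nonnegative and sum to $n$. Therefore
\[
s^2=\sum_j\frac{m_j^2}{c_j}-n\le\frac{n^2}c-n,
\]
with equality when $m_j=n$ for one index with $c_j=c$.
\end{proof}

A single second-order cone gives the ellipsoid, with $\eta^2=1/n$. The nonnegative orthant gives the simplex, with $\eta^2=1/(n(n-1))$. Between them, a product of $m$ second-order cones of equal dimension gives $\eta^2=1/(n(2m-1))$. The cone of $m\times m$ positive semidefinite matrices gives $\eta^2=1/(n(m-1))$, which is of order $d^{-3/2}$.

\section{Resisting Procedure and its Analysis}

In this section all bodies are centrally symmetric. Let $B$ and $B'$ be consecutive bodies with centers $c$ and $c'$, and put $A=B-c$ and $A'=B'-c'$. By {\em cutting along} a linear function $a\ne0$, we mean that the oracle returns $g(x)=\pm a(x-z)$, with the sign chosen so that $g(c)\ge0$. Let $b=\pm(c'-c)$, with the same sign.

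\begin{proposition}\label{fold}
Let $x\in A$. If $a(x)\ge0$, then $x-b\in A'$. If $a(x)=0$, then both $x+b$ and $x-b$ lie in $A'$.
\end{proposition}

\begin{proof}
Let $a(x)\ge0$. With the sign chosen above, $c\pm x\in B$ and $g(c\pm x)=g(c)+a(x)\ge0$. By (\ref{loc}), the point $c\pm x-c'=\pm(x-b)$ lies in $A'=-A'$. For the second statement, apply the first to $x$ and to $-x$.
\end{proof}

Let $\Delta(A)$ be the maximum of $|\det(x_1,\ldots,x_d)|$ over $x_1,\ldots,x_d\in A$. A {\em configuration} in $A$ consists of a basis $x_1,\ldots,x_d$ of $\RR^d$, a partition $\{1,\ldots,d\}=I\cup J$, and a vector $w$ such that
\[
x_j\in A\quad(j\in J),\qquad x_i+w\in A\ \hbox{ and }\ x_i-w\in A\quad(i\in I).
\]
We write $w=\sum_iw_ix_i$ and define
\[
D=|\det(x_1,\ldots,x_d)|,\qquad\theta=\sum_{j\in J}|w_j|,\qquad F=D\min(1+\theta,2).
\]
We call $F$ the {\em value} of the configuration. By convexity every $x_i$ lies in $A$, so
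\begin{equation}\label{FD}
F\le2D\le2\Delta(A).
\end{equation}
Changing the sign of a basis vector gives a configuration with the same value. To {\em restart} with a basis contained in $A$ means to take that basis with $J=\emptyset$ and $w=0$. Let $q$ be as in Theorem \ref{T2}, and put $\delta=1/q\le1/8$.

\medskip\noindent
{\bf The Resisting Procedure}

\noindent
{\bf Input} A configuration in $A$.

\noindent
{\bf Output} A cut and, once the method has chosen $B'$, a configuration in $A'$.

\medskip\noindent
{\bf Procedure}

\vspace{-2mm}
\begin{enumerate}
\item If $\sum_{i\in I}|w_i|>1$, restart with the vectors $x_j$ $(j\in J)$ and $x_i+{\rm sign}(w_i)w$ $(i\in I)$.
\item If $|I|\le q$, restart with $x_1,\ldots,x_d$.
\item Choose a set $P\subset I$ and a linear function $a$ as follows. Here $\xi_1,\ldots,\xi_d$ are the coordinate functions of the basis.
\begin{itemize}
\item If $w_i=0$ for some $i\in I$, let $P=\{i\}$ and $a=\xi_i$.
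\item Otherwise, let $P=\{i,i'\}$ consist of two indices of $I$ with the smallest $|w_i|$. Change signs so that $w_i>0>w_{i'}$, and let $a=|w_{i'}|\xi_i+|w_i|\xi_{i'}$.
\end{itemize}
\item Cut along $a$, and pass to the configuration given by Lemma \ref{step}.
\end{enumerate}

The new basis in Step 1 has determinant of absolute value $D(1+\sum_{i\in I}|w_i|)\ge2D$. So Step 1 does not decrease the value. By (\ref{FD}), Step 2 at worst halves it. The next lemma says that the cut itself costs almost nothing, whatever the method does.

\begin{lemma}\label{step}
After the cut in Step 4, $A'$ contains a configuration of value $F'\ge(1-2\delta^2)F$ whose index set $I'$ and vector $w'$ satisfy one of the following:
\begin{enumerate}
\item $|I'|=|I|-|P|$;
\item $|I'|=|I|-|P|-1$, and $w'_i=0$ for all $i\in I'$ in the new basis.
\end{enumerate}
\end{lemma}

\begin{proof}
We use coordinates and determinants relative to $x_1,\ldots,x_d$. Then $D=1$ and $1\le F\le2$. By changing signs, we assume that $w_j\ge0$ for $j\in J$. For an index set $S$, let $\ell_S(y)=\sum_{i\in S}y_i$. Then $\theta=\ell_J(w)$, and we put
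\[
\alpha=\ell_P(w),\qquad\beta=\ell_J(b),\qquad\tau=\ell_P(b).
\]
After Steps 1 and 2, we have $|I|\ge q+1$ and $\sum_{i\in I}|w_i|\le1$. Hence $|w_i|\le\delta$ for $i\in P$. When $|P|=2$ these two coordinates have opposite signs, so $|\alpha|\le\delta$ in either case.

The function $a$ vanishes at $w$ and at every $x_i$ with $i\notin P$, and it is positive at $x_i$ for $i\in P$. By Proposition \ref{fold}, $A'$ contains the following points for all choices of the signs:
\begin{equation}\label{points}
x_j\pm b\ \ (j\in J),\qquad x_i\pm w-b\ \ (i\in P),\qquad x_i\pm w\pm b\ \ (i\in I\setminus P).
\end{equation}

Let $[y,y']$ denote the determinant obtained from the basis by adding $y$ to each column in $J$ and $y'$ to each column in $P$. This is a perturbation of the identity of rank at most two, and so
\begin{equation}\label{bracket}
[y,y']=(1+\ell_J(y))(1+\ell_P(y'))-\ell_J(y')\,\ell_P(y).
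\end{equation}

For signs $\kappa,\mu,\nu\in\{1,-1\}$, consider the candidate with $J'=J\cup P$, $I'=I\setminus P$, $w'=w+\nu b$ and
\[
x'_j=x_j+\kappa b\ \ (j\in J),\qquad x'_i=x_i+\mu w-b\ \ (i\in P),\qquad x'_i=x_i\ \ (i\in I').
\]
By (\ref{points}), it is a configuration in $A'$ whenever its determinant
\[
D'=[\kappa b,\mu w-b]=Q-\tau(1+\kappa\mu\theta),\qquad Q=(1+\kappa\beta)(1+\mu\alpha),
\]
is nonzero. We choose $\kappa\mu=-1$ if $\tau>0$, and $\kappa\mu=1$ otherwise. Reversing both $\kappa$ and $\mu$ if necessary, we also arrange that
\begin{equation}\label{signs}
\kappa\beta+\mu\alpha\ge0.
\end{equation}
Then $Q\ge(1-\mu\alpha)(1+\mu\alpha)\ge1-\delta^2$. We distinguish two cases: (Case 1) $D'\ge F/2-\delta^2$; (Case 2) $D'<F/2-\delta^2$.

\medskip\noindent
{\bf (Analysis of Case 1)}

Here $D'>0$, and it remains to choose $\nu$. Add $w'$ to the new columns in $J$ and $\nu w'$ to those in $P$. This multiplies the determinant by a number of absolute value at most $1+\theta'$, where $\theta'$ is the quantity $\theta$ for the candidate. Therefore
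\[
D'(1+\theta')\ge[\,w+(\kappa+\nu)b,\ (\mu+\nu)w\,].
\]
By (\ref{bracket}), the right-hand side equals
\[
1+\theta+(\mu-\kappa)\alpha\quad\hbox{if }\nu=-\kappa,\qquad
1+\theta+(\kappa-\mu)\beta\quad\hbox{if }\nu=-\mu.
\]
By (\ref{signs}),
\[
(\mu-\kappa)\alpha+(\kappa-\mu)\beta=(1-\kappa\mu)(\kappa\beta+\mu\alpha)\ge0.
\]
So one of these choices of $\nu$ gives $D'(1+\theta')\ge1+\theta\ge F$. We also have $2D'\ge F-2\delta^2\ge(1-2\delta^2)F$. Hence $F'\ge(1-2\delta^2)F$, and the first alternative holds.

\medskip\noindent
{\bf (Analysis of Case 2)}

We show that the center has moved so far that $w\pm b$ can itself serve as a basis vector. If $\tau\le0$ or $\theta\ge1$, then $D'\ge Q\ge F/2-\delta^2$. So in the present case $\tau>0$, $\theta<1$, $F=1+\theta$ and
\begin{equation}\label{long}
\tau(1-\theta)>Q+\delta^2-\frac{1+\theta}2\ge\frac{1-\theta}2.
\end{equation}
Thus $\tau>1/2$. If $|\beta|>1$, then (\ref{signs}) forces $\kappa\beta=|\beta|$, and (\ref{long}) also gives
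\begin{equation}\label{longer}
\tau>Q-1\ge(1+|\beta|)(1-\delta)-1\ge(1-2\delta)|\beta|.
\end{equation}

Choose $l\in P$ with $b_l\ge\tau/2$. We discard the candidate above. For a sign $\nu$, let $w'=w+\nu b$, and consider the columns
\[
x_j-\nu b\ \ (j\in J),\quad w'\ \hbox{ in position }l,\quad x_i-\nu w-b\ \ (i\in P\setminus\{l\}),\quad x_i\ \ (i\in I\setminus P).
\]
By adding multiples of the column $w'$, we turn the first group into $x_j+w$ and the third into $x_i$. Then (\ref{bracket}), with $\{l\}$ in place of $P$, shows that the determinant is
\[
(1+\theta)(w_l+\nu b_l)-(\theta+\nu\beta)w_l=w_l+\nu\big((1+\theta)b_l-\beta w_l\big).
\]
For one of the two signs $\nu$, its absolute value $M$ satisfies
\[
M\ge(1+\theta)b_l+(1-|\beta|)|w_l|.
\]
If $|\beta|\le1$, then $\tau>1/2$ gives $M\ge(1+\theta)/4$. If $|\beta|>1$, then (\ref{longer}) and $|w_l|\le\delta\le1/8$ give
\[
M\ge(1+\theta)|\beta|\left(\frac12-2\delta\right)\ge\frac{1+\theta}4.
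\]
So $M\ge F/4$ in both situations.

Now take any $m\in I\setminus P$, and replace the two columns $w'$ and $x_m$ with $x_m+w'$ and $x_m-w'$. The determinant becomes $2M$ in absolute value. Put $J'=J\cup P\cup\{m\}$, and let $I'$ be its complement. By (\ref{points}), this is a configuration in $A'$. The vector $w'$ is half the difference of two basis vectors indexed by $J'$. Hence $\theta'=1$, and the coordinates of $w'$ on $I'$ vanish. The value is $F'=4M\ge F$, and the second alternative holds.
\end{proof}

\section{Main Lower Bounds}

We are ready to prove the two remaining theorems.

\begin{proof}[Proof of Theorem \ref{T2}]
Let $A_N$ be the translate of $B_N$ centered at the origin. The oracle begins with a restart from a basis attaining $\Delta(A_0)$, and it runs the resisting procedure at every step.

We count the restarts in Step 2. Let $\chi=|I|+1$ if $w_i=0$ for some $i\in I$, and $\chi=|I|$ otherwise. By Step 3, we have $\chi=|I|+2-|P|$. In either alternative of Lemma \ref{step}, the new value of $\chi$ is at least $|I|-|P|$. (In the second one, $I'$ is nonempty because $|I|\ge9$.) So a cut decreases $\chi$ by at most two. We have $\chi=d+1$ after any restart, and $\chi\le q+1$ when Step 2 is triggered. Hence each restart in Step 2 comes at least $(d-q)/2$ cuts after the previous restart, and there are at most $2N/(d-q)$ of them in the first $N$ steps. By Lemma \ref{step} and (\ref{FD}),
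\[
2\Delta(A_N)\ge2^{-2N/(d-q)}\left(1-\frac2{q^2}\right)^N\Delta(A_0).
\]

If a basis attains $\Delta(A)$, then $A$ contains the cross-polytope spanned by it. Moreover, by Cramer's rule, every point of $A$ has coordinates in $[-1,1]$ in this basis. Therefore
\[
\frac{2^d}{d!}\Delta(A)\le\vol A\le2^d\Delta(A).
\]
The theorem follows, since $-\ln(1-2/q^2)\le3/q^2$ and $2\cdot d!\le d^d$.
\end{proof}

For Theorem \ref{T3}, we measure progress by the minimum volume ellipsoid $E(B)$ containing $B$. It is unique and hence inherits the affine symmetries of $B$; see \cite{GuGu} for other uses of this principle. We need two consequences of John's theorem \cite{Joh}. First, $\vol B\ge d^{-d}\vol E(B)$. Second, if $E(B)$ is the unit ball, then there is a random point of $B$ with mean $0$ and covariance matrix $I_d/d$, where $I_d$ is the identity.

\begin{proof}[Proof of Theorem \ref{T3}]
By the first consequence, it is enough to force
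\[
\vol E(B')\ge e^{-\gamma_k}\vol E(B)
\]
at each step. Write points as $(\xi;y)\in\RR^k\times\RR^{d-k}$, where $B$ is invariant under the orthogonal transformations of $\xi$. So is $E(B)$. After scaling $\xi$ and changing $y$ affinely, we may assume that $E(B)$ is the unit ball. The oracle returns a cut parallel to $\{\xi_1=0\}$ with $g(0)\ge0$. Reflecting $\xi_1$ if necessary, we have $B'\supseteq B\cap\{\xi_1\ge0\}$.

Let $(\xi;y)$ be John's random point and let $\rho=\|\xi\|$. The mean of $\rho^2$ is $k/d$. Let $u$ be an independent random unit vector in $\RR^k$ which equals the first coordinate vector with probability $1/(k+1)$, and is otherwise uniform on the equator $\{u_1=0\}$. Then $X=(\rho u;y)$ lies in $B$ and has $X_1\ge0$. Hence $X\in B'$.

We estimate the covariance matrix $\Sigma$ of $X$. By symmetry, each of $X_2,\ldots,X_k$ is uncorrelated with all other coordinates and has variance
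\[
\frac kd\cdot\frac k{k+1}\cdot\frac1{k-1}=\frac1d\cdot\frac{k^2}{k^2-1}.
\]
The covariance matrix of $y$ is $I_{d-k}/d$. The Schur complement of this block in the covariance matrix of $(X_1;y)$ is the least mean square error of an affine prediction of $X_1$ from $y$. It is at least the mean conditional variance of $X_1$ given $(\rho,y)$, which is
\[
\frac kd\cdot\frac k{(k+1)^2}.
\]
Multiplying these factors, we obtain
\[
\det(d\,\Sigma)\ge\left(\frac k{k+1}\right)^2\left(\frac{k^2}{k^2-1}\right)^{k-1}=e^{-2\gamma_k}.
\]

Write $E(B')$ as a translate of the image of the unit ball under a matrix $T$. Since $X\in E(B')$, we have ${\rm tr}(T^{-1}\Sigma T^{-T})\le1$. By the inequality of arithmetic and geometric means, $\det(d\,\Sigma)\le(\det T)^2$. Thus $|\det T|\ge e^{-\gamma_k}$, as required.
\end{proof}

\section{Remarks}

\subsection{The Source of the Speed of Chubanov's Algorithm}

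For $d\ge3$, a truncated second-order cone in $\RR^d$ is $(d-1)$-round. By Theorem \ref{T3}, with cuts through a query point it cannot guarantee an average gain above $\gamma_{d-1}\approx1/(2d)$, however it is updated. Theorem \ref{T2} gives the same order for boxes. The gain of order $d$ obtained in \cite{KiTs} for a single cone is therefore due to the cuts which the basic procedure supplies, and not to the shape of the body.

\subsection{Consistency of the Cuts}

Suppose that the method in Theorem \ref{T2} always queries the center of its body. Then $g(c)=0$, and the resisting procedure works with either sign of the cut. So the oracle can also keep any point of $B_0$, prescribed in advance, feasible forever. The lower bound does not rely on contradictory answers.

\subsection{Nearly Symmetric Bodies}

A weaker bound holds for affine copies of an arbitrary body with unrestricted updates. Its proof uses the classical coordinate-by-coordinate resisting oracle \cite{NeYu}.

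\begin{proposition}\label{near}
Suppose that $-(B-c)\subseteq\lambda(B-c)$ for some $c\in B$ and $\lambda\ge1$. Against any localization method whose bodies are affine images of $B$, an oracle can hold the gain of each successive group of $d$ steps to at most $d\ln\lambda+\ln(d+1)$.
\end{proposition}

\begin{proof}
Let $\Delta(B)$ now be the maximum of $|\det(x_1,\ldots,x_d)|$ subject to $o\pm x_i\in B$ for some point $o$ and all $i$. It is proportional to volume among affine images of $B$. Take a maximizer in $B_0$. At the $i$th step, cut parallel to the $i$th coordinate hyperplane of this basis, keeping $o$. Then $B_d$ contains $o$ and one of $o\pm x_i$ for each $i$.

Let $c_d$ be the point of $B_d$ corresponding to $c$. The determinant of the simplex just found is a signed sum of the $d+1$ determinants obtained by replacing one vertex with $c_d$. So some $d$ of its vertices satisfy $|\det(v_1-c_d,\ldots,v_d-c_d)|\ge\Delta(B_0)/(d+1)$. The points $c_d\pm(v_i-c_d)/\lambda$ lie in $B_d$. Hence $\Delta(B_d)\ge\Delta(B_0)/((d+1)\lambda^d)$, and the argument can be repeated from $B_d$.
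\end{proof}

\section{Conclusion}

Obliquely truncated cones turn every convex body into an ellipsoid-type method, with a rate determined by $r(B)$, and no body is asymptotically better than the ellipsoid for these updates. With unrestricted updates, the ellipsoid method is optimal up to a constant factor among centrally symmetric bodies, and up to a factor $1+o(1)$ among $(d-o(d))$-round bodies.

Two questions are left open. We do not know whether the factor $4\ln2$ obtained from Theorem \ref{T2} can be reduced to $1$. We have also not excluded a gain much larger than $1/d$ for affine copies of a single nonsymmetric body with unrestricted updates. By the results above, such a body would have to be quantitatively asymmetric and not $k$-round for any $k$ of order $d$, and the method could not consist of perspective updates at the centroid.

\end{document}
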